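# An Aliasing Barrier for Change Point Detection via Multivariate Singular Spectrum Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The mSSA change point detector of Alanqary, Alomar and Shah learns a subspace from the stacked Page matrix of $T$ training observations of $N$ time series. Its guarantees assume that this matrix has a balanced spectrum. In this work, we determine how much training data that assumption requires for signals with $k$ well-separated frequencies of equal power and spatial rank $R$. For $R^2\le N\le T$ and lags within a factor of four of the prescribed value $\sqrt{NT}$, the worst-case answer is, up to powers of $\log T$,
$$T\asymp N\left(\frac kR+\frac{k^2}{R^3}\right)^2 .$$
Below this length, we construct one set of frequencies whose Page matrix is nearly singular at all such lags and for all spatial loadings. Even under very small noise, and at any such lag $L\ge160k$, there is then a weak change for which no tuning of the detector gives both linear delay and exponential time to false alarm. Above this length, a randomized lag gives a balanced spectrum for every separated set of frequencies, when the loadings are orthogonal and the phases are random. For a single series the threshold is $k^4$, and no lag at all works below $k^3$, again up to logarithms. The barrier is specific to the Page matrix: the Hankel matrix of the same signals is balanced after $O(k)$ observations.

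## 1 Introduction

Subspace methods for change point detection (CPD) learn the span of the lagged vectors of a time series and raise an alarm when later vectors leave it. Alanqary, Alomar and Shah [1] gave finite-sample guarantees for such a method. They cut each training series into disjoint blocks of length $L$, collect the blocks in a stacked Page matrix, and feed the distance from its leading singular subspace into a CUSUM test. At threshold $h$, the test has delay $O(h)$ and runs for time $\exp(\Omega(h))$ before a false alarm.

These guarantees rest on the *balanced spectra* assumption [1, Assumption 4.3]. For a signal of order $k$, the $k$-th singular value of the noiseless Page matrix must be at least a constant times $\sqrt{NT/k}$. Conditions of the same kind are used for mSSA imputation and forecasting [2, 3]. One would like to derive the assumption from properties of the signal, at least in the most favorable case of well-separated harmonics of equal power.

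The obstacle is aliasing. Consecutive blocks start $L$ steps apart, so from block to block a frequency $\omega$ appears as $L\omega$ modulo one. Distant frequencies can therefore collide. Two remedies suggest themselves. One can change the lag, or one can use several series, since a signal of spatial rank $R$ can distinguish up to $R$ colliding frequencies. Counting dimensions suggests that $k/R$ blocks per series might then suffice.

In this work, we show how far these remedies go. The number of blocks needed in the worst case is
$$\Phi(k,R):=\frac kR+\frac{k^2}{R^3},$$
up to logarithms and under the conditions below.

**Summary of contributions.**

1. We construct $k$ frequencies, separated by $1/(40k)$, that form a tight cluster under *every* lag between $k$ and $T$ (Proposition 4.1). With fewer than about $\Phi/\log^5T$ blocks, their Page matrix is nearly singular for all loadings of rank at most $R$ (Theorem 4.1).
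2. We show that the detector itself then fails. At each such lag $L\ge160k$ and each noise level $\sigma\ge T^{-10}$, with high probability over the training data, a certain weak change *lowers* the average detection score (Theorem 4.2).
3. We prove a converse for arbitrary separated frequencies with orthogonal loadings and random phases (Theorem 4.3). For $R^2\le N\le T$ and lags near $\sqrt{NT}$, it matches the lower bound up to logarithms (Corollary 4.1). Its proof adapts an argument of Knudsen [4] from the theory of hashing.

**Related work.** Earlier results, and the ideas we take from them, are discussed in Appendix A.

Table 1: Training length for a balanced spectrum, in the worst case over $1/(40k)$-separated frequencies. Logarithms are omitted. Sufficiency for the Page matrix is for the random-phase signals of Definition 2.2.

| Base matrix | Status | $N=R=1$ | $R^2\le N\le T$ |
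|---|---|---|---|
| Page, lag near $\sqrt{NT}$ | necessary by counting dimensions | $k^2$ | $Nk^2/R^2$ |
| Page, lag near $\sqrt{NT}$ | **necessary and sufficient** | $k^4$ | $N\Phi^2$ |
| Page, any lag | **necessary** | $k^3$ | $k\Phi$ |
| Hankel | sufficient | $k$ | $k$ |

## 2 Problem Setup

We observe $\mathbf X(t)=\mathbf f(t)+\mathbf e(t)\in\mathbb R^N$, where the noise entries are independent $N(0,\sigma^2)$ variables. The latent series equals $\mathbf f_0$ before the change point $\tau$ and $\mathbf f_1$ from then on. The first $T$ observations precede the change and are used for training ($T$ is called $T_0$ in [1]).

Write $\Lambda=\log T$, $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(x)=\exp(2\pi ix)$. Let $\|x\|_{\mathbb T}$ be the distance from $x$ to the nearest integer. A subset of $\mathbb T$ is *$\Delta$-separated* if its points are at mutual distance at least $\Delta$. We write $\lambda_k(\cdot)$ for the $k$-th largest singular value, taken to be zero when the rank is below $k$.

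### 2.1 Time Series Model

**Definition 2.1** (Harmonic signals). *A frequency set is a set $\Omega=-\Omega\subset\mathbb T\setminus\{0,1/2\}$ of even size $k$. The class $\mathcal F(\Omega,N,R)$ consists of the series*
$$\mathbf f(t)=\frac1{\sqrt k}\sum_{\omega\in\Omega}\mathbf a_\omega\chi(\omega t),\qquad \mathbf a_\omega\in\mathbb C^N,\quad \mathbf a_{-\omega}=\overline{\mathbf a_\omega},\quad\|\mathbf a_\omega\|^2=N,$$
*whose loadings $\mathbf a_\omega$ span a space of dimension at most $R$.*

These series are real and bounded, and their average power per channel is one. They satisfy the spatio-temporal model [1, Properties 2.1 and 2.2] with spatial rank $R$ and temporal rank $G=k$. Our lower bounds hold for the entire class. The upper bound concerns the following random members.

**Definition 2.2** (Random-phase signal). *Fix $\boldsymbol\alpha\in\mathbb R^{N\times R}$ with $\boldsymbol\alpha^T\boldsymbol\alpha=(N/R)\mathbf I$. Set $\mathbf a_\omega=\boldsymbol\alpha\boldsymbol\xi_\omega$, where the entries of the vectors $\boldsymbol\xi_\omega\in\mathbb C^R$ are uniform on the unit circle and independent, subject to $\boldsymbol\xi_{-\omega}=\overline{\boldsymbol\xi_\omega}$.*

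### 2.2 Aliasing in the Stacked Page Matrix

For a lag $L\le T$, let $M=\lfloor T/L\rfloor$ be the number of blocks. The stacked Page matrix $\mathbf Z_{\mathbf f}\in\mathbb R^{L\times NM}$ has entry $f_n(t+jL)$ in row $t\in[L]$ and column $(n,j)$, where $n\in[N]$ and $0\le j<M$. We call $L\omega\in\mathbb T$ the *alias* of $\omega$.

**Proposition 2.1.** *Let $\mathbf f\in\mathcal F(\Omega,N,R)$. Let $\mathbf V$, $\mathbf W$ and $\mathbf Y$ have columns*
$$\mathbf v_\omega=(\chi(\omega t))_{t=1}^L,\qquad \mathbf w_\omega=(\chi(jL\omega))_{j=0}^{M-1},\qquad \mathbf y_\omega=\mathbf a_\omega\otimes\mathbf w_\omega .$$
*Then*
$$\mathbf Z_{\mathbf f}=k^{-1/2}\,\mathbf V\mathbf Y^T,\qquad \operatorname{rank}\mathbf Y\le RM,\qquad\lambda_k(\mathbf Y)^2\ge N\lambda_k(\mathbf W)^2. \tag{1}$$

*Proof.* The factorization holds entry by entry. The columns of $\mathbf Y$ lie in $\operatorname{span}\{\mathbf a_\omega\}\otimes\mathbb C^M$, which gives the rank bound. Finally, $\mathbf Y^*\mathbf Y=\sum_n\mathbf A_n^*\mathbf W^*\mathbf W\mathbf A_n$, where $\mathbf A_n=\operatorname{diag}((\mathbf a_\omega)_n)_{\omega\in\Omega}$ and $\sum_n\mathbf A_n^*\mathbf A_n=N\mathbf I$. $\square$

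For $L\ge k$, the *pre-change subspace* $\mathbb L_0$ is the span of all $L$-lagged vectors of $\mathbf f_0$. It consists of the real vectors in the column space of $\mathbf V$ and has dimension $k$. Likewise, $\mathbb L_1$ is the span of the lagged vectors of $\mathbf f_1$. Let $\mathbf U_0$ and $\mathbf U_1$ be orthonormal bases of these spaces.

## 3 Algorithm

### 3.1 Algorithm Description

We study the detector of [1], with parameters $L$, $\hat k$, $c$ and $h$.

**Step I: Subspace Estimation.** Form the stacked Page matrix $\mathbf Z_{\mathbf X}$ of the training data. Let $\hat{\mathbf U}_0$ hold its $\hat k$ leading left singular vectors and $\hat{\mathbf U}_\perp$ the remaining ones. Bases of repeated singular spaces are chosen uniformly at random, which matters only if $NM<\hat k$.

**Step II: Detection Scores.** For $t>T$, let $\mathbf X(t-L+1:t)$ be the $L\times N$ matrix of the latest observations, and set
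$$D(t)=\|\hat{\mathbf U}_\perp^T\mathbf X(t-L+1:t)\|_F^2-c .$$

**Step III: CUSUM Test.** Set $y(T)=0$ and $y(t)=\max\{y(t-1)+D(t),0\}$. Stop at $\hat\tau=\inf\{t>T:y(t)\ge h\}$.

### 3.2 Choice of Parameters

Let $L_*=\sqrt{NT}$ and $M_*=\lfloor\sqrt{T/N}\rfloor$. For $N\le T$, the lag prescribed in [1] is $\lfloor L_*\rfloor$. Our upper bound uses the following *randomized lag*, which depends only on $R$, $N$ and $T$.

- If $R<1152\Lambda$, let $L$ be a uniformly random prime in $(L_*/2,L_*]$.
- Otherwise, set
$$\ell=\frac R{96\Lambda},\qquad S=\left\lfloor\min\left\{\frac\ell{12},\frac{M_*}{25},\sqrt N\right\}\right\rfloor,\qquad B=\frac{L_*}{4S}. \tag{2}$$
Draw primes $b\in(B,2B]$ and $s\in(S,2S]$ uniformly and independently, and let $L=bs$.

Under the hypotheses of Theorem 4.3 this rule is well defined, and $L_*/4<L\le L_*$.

## 4 Theoretical Analysis

**Average running length.** We evaluate the detector after it has been trained. Let $\mathcal D$ denote the training signal, the training data and any random choices of the algorithm. Define
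$$ARL_0=\mathbb E[\hat\tau-T\mid\mathcal D,\ \tau=\infty],\qquad ARL_1=\mathbb E[\hat\tau-T\mid\mathcal D,\ \tau=T+1].$$
We say that $c$ *achieves the trade-off* if $ARL_0=\exp(\Omega(h))$ and $ARL_1=O(h)$ as $h\to\infty$, with everything else fixed.

**Subspace error and affinity.** As in [1], let $\epsilon=\|\hat{\mathbf U}_\perp^T\mathbf U_0\|_{op}$ and $\delta=\|\mathbf U_0^T\mathbf U_1\|_{op}$.

**Operating assumptions.** Throughout, $T\ge100$, the order $k$ is even, $1\le R\le\min(k,N)$, and $\max(k,N)\le T$. The constants $c_0,c_1,c_2,C_1,C_2,C_3$ are positive and absolute.

**Main results.** We begin with the construction. All proofs are in Appendix B.

**Proposition 4.1** (A cluster at every lag). *Let $r\ge\Lambda$ be an integer with $k\ge C_1r^2\Lambda^2$. There is a frequency set $\Omega$ of size $k$ with the following properties.*

1. *The set $\Omega\cup\{0\}$ is $1/(40k)$-separated, and its nonzero differences are irrational.*
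2. *For every integer $L\in[k,T]$, some $r$ elements of $\Omega$ have their aliases in an arc of length $C_1r^3\Lambda^3/k^2$.*

Irrational differences exclude exact collisions. By (1), the Page matrix therefore has rank exactly $k$ whenever $L,M\ge k$. The next result shows that it can nevertheless be far from balanced.

**Theorem 4.1** (Lower bound). *For all $k,R,T$, there is a frequency set $\Omega$ of size $k$ with property 1 above such that the following holds. For every $N$, every $\mathbf f\in\mathcal F(\Omega,N,R)$, and every lag $L\le T$ with*
$$\lfloor T/L\rfloor\le c_1\,\Phi(k,R)/\Lambda^5, \tag{3}$$
*we have $\lambda_k(\mathbf Z_{\mathbf f})\le T^{-12}\sqrt{NT/k}$. In particular, if $T\le c_1k\,\Phi(k,R)/\Lambda^5$, this bound holds at every lag.*

The class $\mathcal F(\Omega,N,R)$ is closed under time shifts. Hence the bound also applies to every pre-change base matrix of the moving window variant in [1].

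**Theorem 4.2** (Failure of the detector). *Let $\Omega$ be as in Theorem 4.1 and let $\mathbf f_0\in\mathcal F(\Omega,N,R)$. Let $\mathbf f_1$ equal the constant $1/(2\sqrt k)$ in every channel. Fix a lag $L\in[160k,T]$ satisfying (3), any $\hat k\le L/160$, and any $\sigma\ge T^{-10}$.*

*Then $\delta\le1/3$. With probability at least $0.95$ over $\mathcal D$, we have $\epsilon\ge\sqrt3/2$ and, for every $c$,*
$$ARL_0=O(h)\qquad\text{or}\qquad ARL_1=\exp(\Omega(h)).$$
*In particular, no $c$ achieves the trade-off.*

To compare with [1], take $N=R=1$, $L=\lfloor\sqrt T\rfloor$, $\hat k=k$, $\sigma=T^{-10}$ and $T=\lfloor k^{3.9}\rfloor$, with $k$ large. Assumptions 4.1 and 4.2 of [1] hold. So does its feasibility condition (17), whose right side is $1-O(\sigma k^5)$. Thus the balanced spectra assumption cannot be replaced by separation of the frequencies, even when $T$ is nearly $k^4$.

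Next, we show that the construction is essentially the worst possible.

**Theorem 4.3** (Upper bound). *Let $\Omega$ be any $16/L_*$-separated frequency set of size $k$, and let $\mathbf f_0$ be a random-phase signal on $\Omega$. Suppose that*
$$M_*\ge C_2\Lambda^5\left(\frac kR+\frac{k^2}{R^2\min(R,\sqrt N)}\right). \tag{4}$$
*Use the randomized lag and $\hat k=k$. With probability at least $0.95$ over the lag, the phases and the training noise,*
$$\lambda_k(\mathbf Z_{\mathbf f_0})\ge\frac15\sqrt{\frac{NT}k}\qquad\text{and}\qquad\epsilon\le q:=\frac{40\,\sigma\sqrt k}{(NT)^{1/4}}. \tag{5}$$
*On this event, let $\mathbf f_1$ be any real finite sum of harmonics, possibly with a constant term, with average power $P$ per channel. If $P\,(1-(\delta+q)^2)>5q^2/4$, then some $c$ achieves the trade-off.*

**Corollary 4.1** (Threshold). *Let $R^2\le N\le T$ and write $\Phi=\Phi(k,R)$.*

1. *If $T\le c_2N\Phi^2/\Lambda^{10}$, then (3) holds at every lag $L\ge L_*/4$.*
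2. *If $T\ge C_3N\Phi^2\Lambda^{10}$, then Theorem 4.3 applies to every $1/(40k)$-separated frequency set of size $k$.*

*Proof.* For the first part, $T/L\le4\sqrt{T/N}$. For the second, $M_*\ge\frac12\sqrt{T/N}$ gives (4). Also $L_*\ge NM_*\ge640k$ for large $C_3$, because $N\Phi\ge k$. $\square$

*Interpretation.* The experiments in [1] show that multivariate data helps. As far as aliasing is concerned, the help comes from the spatial rank. For $R\le\sqrt k$ the threshold is $Nk^4/R^6$ up to logarithms, so it falls with the sixth power of $R$. Adding series at fixed $R$ raises the threshold, because the prescribed lag grows and leaves fewer blocks.

The observations themselves are not uninformative. The stacked Hankel matrix factors as in (1), with $\omega$ in place of $L\omega$ and $T-L+1$ in place of $M$. Suppose $\Omega$ is $1/(40k)$-separated and both $L$ and $T-L+1$ are at least $160k$. By Lemma B.1 below, the $k$-th singular value of that matrix is at least $\frac34\sqrt{NL(T-L+1)/k}$. So $320k$ observations balance it.

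## 5 Limitations

Our lower bounds concern the Page embedding and the detector built on it, rather than all detectors. They are worst-case bounds, and we have not optimized constants or logarithms. The change in Theorem 4.2 leads to a weak signal, whose power is comparable to that of one pre-change harmonic.

Two gaps remain. For $N<R^2$, conditions (3) and (4) need not match. Also, if lags far below $\sqrt{NT}$ are allowed, the univariate threshold is only located between $k^3$ and $k^4$, up to logarithms.

## References

[1] A. Alanqary, A. Alomar, D. Shah. Change point detection via multivariate singular spectrum analysis. *NeurIPS*, 2021.

[2] A. Agarwal, A. Alomar, D. Shah. On multivariate singular spectrum analysis: tensor and matrix variants. arXiv:2006.13448.

[3] A. Alomar, M. Dahleh, S. Mann, D. Shah. SAMoSSA: multivariate singular spectrum analysis with stochastic autoregressive noise. arXiv:2305.16491.

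[4] M. B. T. Knudsen. Linear hashing is awesome. arXiv:1706.02783.

[5] A. Damen, P. Van den Hof, A. Hajdasinski. Approximate realization based upon an alternative to the Hankel matrix: the Page matrix. *Systems & Control Letters*, 1982.

[6] J. Chen, L. Chen, W. Wang. Patch attention wisely: understanding patch length in attention-based forecasting. arXiv:2611.08160.

[7] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.

[8] D. Batenkov, L. Demanet, G. Goldman, Y. Yomdin. Conditioning of partial nonuniform Fourier matrices with clustered nodes. *SIAM J. Matrix Anal. Appl.*, 2020.

[9] A. Bakshi, A. Conway, H. Komlós, W. Kuszmaul, A. Westover. Lower bounds for linear hashing via arithmetic Kakeya. arXiv:2608.24866.

[10] D. Berend, Y. Peres. Asymptotically dense dilations of sets on the circle. *J. London Math. Soc.*, 1993.

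[11] N. Alon, Y. Peres. Uniform dilations. *Geom. Funct. Anal.*, 1992.

[12] E. Szemerédi, W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica*, 1983.

[13] H. L. Montgomery, R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[15] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

# A Related Work

Two bodies of work are closest to ours: the conditioning of structured matrices built from time series, and the distribution of dilated sets.

**Page Matrices and Vandermonde Matrices.** The Page matrix comes from realization theory [5]. Its finite-sample analysis in mSSA [1, 2, 3] takes a balanced spectrum as a hypothesis. We know of no earlier result that determines when the hypothesis can hold as $k$ and $R$ grow. The factorization (1), and the loss of rank when aliases coincide exactly, are elementary. They also appear in recent work on patch-based forecasting [6].

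The relation between node separation and Vandermonde conditioning is well understood [7]. Batenkov et al. [8] separate nodes by choosing a dilation that avoids all pairwise collisions. The Taylor expansion in Appendix B.3 is a standard device from this literature. Our problem differs in that collisions of up to $R$ nodes are tolerable, and one example must defeat every lag.

**Dilations and Linear Hashing.** Knudsen [4] proved that linear hashing of $n$ keys into $n$ bins has expected maximum load $O((n\log n)^{1/3})$, by comparing multipliers that differ by small prime factors. Step II of Appendix B.5 is a version of his Lemma 1. We combine it with a collision bound for real frequencies and a short range of prime multipliers, which replaces the uniformly random multiplier available in hashing.

For hashing, super-polylogarithmic lower bounds were recently obtained from arithmetic Kakeya sets [9]. Our construction reaches the cubic exponent, but it uses finite subgroups of the circle and makes no claim about hashing integer keys. That rationals with small denominators resist integer dilation is familiar from work on dense dilations [10, 11]. Our additions are the use of nearby prime denominators to force clusters, and a randomization that separates the frequencies while keeping the clusters. Finally, $\Phi$ has the same form as the Szemerédi–Trotter bound for $R$-rich lines [12], although we do not use that theorem.

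# B Proofs of Results in Section 4

Except in Lemma B.5, the letter $C$ denotes an absolute constant that may change between occurrences.

## B.1 Helper Lemmas

The first four lemmas are known results.

**Lemma B.1** (Large sieve [13]). *Let $\mathbf V$ have entries $\chi(tx)$, where $t$ runs over $n$ consecutive integers and $x$ over a $\Delta$-separated set. Then $\|\mathbf V^*\mathbf V-n\mathbf I\|_{op}\le1/\Delta$.*

**Lemma B.2** (Chebyshev). *For real $x\ge1$, the interval $(x,2x]$ contains at least $c_0x/\log(2x)$ primes.*

**Lemma B.3** (Matrix Chernoff bound [14]). *Let $\mathbf H_r$ be independent $k\times k$ Hermitian matrices with $0\preceq\mathbf H_r\preceq\kappa\mathbf I$ and $\sum_r\mathbb E\mathbf H_r=\mu\mathbf I$. Then $\sum_r\mathbf H_r\succeq(\mu/2)\mathbf I$ with probability at least $1-k\exp(-\mu/(8\kappa))$.*

**Lemma B.4** ([15]). *An $m\times n$ matrix of independent standard Gaussians has operator norm at most $\sqrt m+\sqrt n+x$ with probability at least $1-e^{-x^2/2}$.*

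The last lemma reduces running lengths to the sign of an average drift. For a real finite sum of harmonics $\mathbf g$, the function $t\mapsto\|\hat{\mathbf U}_\perp^T\mathbf g(t-L+1:t)\|_F^2$ is itself a finite sum of harmonics. Let $\mu(\mathbf g)$ be its constant term.

**Lemma B.5.** *Condition on $\mathcal D$, and suppose that the latent series equals $\mathbf g$ after time $T$. Let*
$$d=N(L-\hat k)\sigma^2+\mu(\mathbf g)-c .$$
*If $d>0$, then $\mathbb E[\hat\tau-T]=O(h)$. If $d<0$, then $\mathbb E[\hat\tau-T]=\exp(\Omega(h))$.*

*Proof.* Constants here may depend on everything except $h$ and the time indices. Let $\Sigma$ be a sum of $n$ consecutive scores. Partial sums of a nonconstant harmonic are bounded, and only $L-1$ scores involve training data. Hence $\mathbb E\Sigma=nd+O(1)$.

Each score is a quadratic polynomial, with uniformly bounded coefficients, in at most $NL$ Gaussians. So there are $v,x_0>0$ with
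$$\log\mathbb E\,e^{x(D(t)-\mathbb ED(t))}\le vx^2\qquad\text{for all }t\text{ and }|x|\le x_0 .$$
As in [1], split the scores by the residue of $t$ modulo $L$. Scores in one class are independent. Hölder's inequality over the classes gives $\log\mathbb E\,e^{x(\Sigma-\mathbb E\Sigma)}\le nvLx^2$ for $|x|\le x_0/L$. Thus, for a small fixed $x>0$,
$$\mathbb E\,e^{-\operatorname{sign}(d)\,x\Sigma}\le Ce^{-xn|d|/2}.$$

Suppose $d>0$. The event $\hat\tau-T>n$ forces the first $n$ scores to sum to less than $h$, so it has probability at most $\min(1,Ce^{xh-xnd/2})$. Summing over $n$ gives $O(h)$.

Suppose $d<0$. The event $y(t)\ge h$ requires some block of scores ending at $t$ to sum to at least $h$. Summing over block lengths gives $P(y(t)\ge h)\le C'e^{-xh}$. Therefore $\hat\tau-T>e^{xh}/(2C')$ with probability at least $1/2$. $\square$

We also record the pre-change drift. For $\mathbf f_0\in\mathcal F(\Omega,N,R)$, the lagged matrix is $k^{-1/2}\sum_\omega\chi(\omega(t-L))\mathbf v_\omega\mathbf a_\omega^T$, so
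$$\mu(\mathbf f_0)=(N/k)\,\|\hat{\mathbf U}_\perp^T\mathbf V\|_F^2 .$$
If $\Omega$ is $4/L$-separated, Lemma B.1 gives $\frac{3L}4\mathbf U_0\mathbf U_0^T\preceq\mathbf V\mathbf V^*\preceq\frac{5L}4\mathbf U_0\mathbf U_0^T$. Hence
$$\frac{3NL}{4k}\,\epsilon^2\le\mu(\mathbf f_0)\le\frac{5NL}4\,\epsilon^2. \tag{6}$$

## B.2 Proof of Proposition 4.1

Multiplication by $L$ permutes the fractions with prime denominator $p$ whenever $p\nmid L$. So one of them has alias $1/p$, and these aliases are close together for nearby primes. We randomize this configuration so that frequencies that are too close can be discarded.

**Step I. Nearby primes.** Set
$$m=9r,\qquad J=\lceil4\Lambda\rceil,\qquad Q=\frac k{4mJ},\qquad\Delta=\frac1{40k}.$$
Then $Q\ge k/(180r\Lambda)\ge C_1r\Lambda/180$. For large $C_1$ we have $Q\ge3$, and by Lemma B.2 the interval $(Q,2Q]$ contains at least $c_0Q/\Lambda\ge2m$ primes.

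Divide these primes into consecutive groups of $m$. There are at least $c_0Q/(2m\Lambda)$ complete groups, and they occupy disjoint intervals. So one group $p_1<\dots<p_m$ has width
$$w:=p_m-p_1\le2m\Lambda/c_0\le Cr\Lambda .$$

**Step II. Random copies.** Draw $\beta$ uniformly from $\mathbb T$ and, independently, $u$ uniformly from $[0,2Q/k]$. A *copy* is the indexed family
$$x(i,a)=\beta+\frac{a+u}{p_i}\in\mathbb T,\qquad i\in[m],\quad0\le a<p_i .$$
Generate $J$ independent copies in order. Together they have at most $2QmJ=k/2$ points.

We *keep* a point if it lies in $(\Delta,1/2-\Delta)$ and is at distance greater than $\Delta$ from every other indexed point of its own copy and of all earlier copies. Kept points are thus more than $\Delta$ apart.

**Step III. A cluster in each copy.** Fix an integer $L\in[k,T]$. At most $\log T/\log3\le r$ of the $p_i$ divide $L$. Fix a set $I$ of $8r$ indices $i$ with $p_i\nmid L$. For $i\in I$, define $a_i\in\{0,\dots,p_i-1\}$ by
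$$La_i\equiv-\lfloor Lu\rfloor\pmod{p_i},$$
and let $x_i=x(i,a_i)$. Then, in $\mathbb T$,
$$Lx_i=L\beta+\frac{Lu-\lfloor Lu\rfloor}{p_i}.$$
These aliases lie in an arc of length at most
$$\frac1{p_1}-\frac1{p_m}\le\frac w{Q^2}\le\frac{Cr^3\Lambda^3}{k^2}. \tag{7}$$

The variable $Lu$ is uniform on $[0,H]$, where $H=2QL/k\ge p_i$. So $\lfloor Lu\rfloor$ falls in a given residue class modulo $p_i$ with probability at most $\lceil H/p_i\rceil/H\le2/p_i$. Since $L$ is invertible modulo $p_i$,
$$P(a_i=a)\le2/p_i\qquad\text{for every }a. \tag{8}$$

**Step IV. Cluster points are often kept.** Condition on the earlier copies. Since $a_i$ depends only on $u$, the point $x_i$ is uniform on $\mathbb T$. It misses $(\Delta,1/2-\Delta)$ with probability $1/2+2\Delta$. It is within $\Delta$ of an earlier copy with probability at most $k\Delta$. The other points $x(i,a)$ of its own copy are at distance at least $1/p_i>\Delta$.

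It remains to consider points $x(j,a)$ of the same copy with $j\ne i$. Suppose $\|x_i-x(j,a)\|_{\mathbb T}\le\Delta$. Multiplying by $p_j$ gives
$$\left\|\frac{p_ja_i}{p_i}+\frac{u(p_j-p_i)}{p_i}\right\|_{\mathbb T}\le2Q\Delta,\qquad\text{so}\qquad\left\|\frac{p_ja_i}{p_i}\right\|_{\mathbb T}\le\eta:=2Q\Delta+\frac{2w}k .$$
Multiplication by $p_j$ permutes the residues modulo $p_i$. Hence at most $2\eta p_i+1$ values of $a_i$ satisfy the last inequality. By (8) and a union bound over $j$, the probability of such a conflict is at most
$$m\left(4\eta+\frac2Q\right)\le k\Delta+\frac{Cr^2\Lambda}k\le k\Delta+\frac C{C_1}.$$

In total, $x_i$ is discarded with probability at most $1/2+2\Delta+2k\Delta+C/C_1$, which is at most $5/8$ for large $C_1$. Let $K\le8r$ count the kept points among the $x_i$, $i\in I$. Then
$$3r\le\mathbb EK\le r+8r\,P(K\ge r),$$
so $P(K\ge r)\ge1/4$.

**Step V. All lags at once.** For a fixed $L$, the probability that all $J$ copies have $K<r$ is at most $(3/4)^J<1/T$. By a union bound, some outcome has, for every $L\in[k,T]$, at least $r$ kept points whose aliases satisfy (7). Fix this outcome and let $\Omega_+$ be its set of kept points.

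The $\Delta$-neighborhood of at most $k/2$ points has measure at most $1/40$. So we can add points of $(\Delta,1/2-\Delta)$ one at a time, keeping all distances above $\Delta$, until $|\Omega_+|=k/2$.

Finally, perturb $\Omega_+$ so that its elements, together with $1$, are linearly independent over $\mathbb Q$. A small enough perturbation preserves the strict inequalities and at most doubles the bound (7) for all $L\le T$. The set $\Omega=\Omega_+\cup(-\Omega_+)$ has both properties. $\square$

## B.3 Proof of Theorem 4.1

**Step I. Large spatial rank.** Take $c_1\le1/2$, and suppose first that $k<R^2\Lambda^5/(2c_1)$. Then (3) gives $M<k/R$, so $\lambda_k(\mathbf Z_{\mathbf f})=0$ by (1). Any set with property 1 will do. One is obtained from the last two paragraphs of Appendix B.2, starting with $\Omega_+$ empty.

**Step II. Choice of the cluster.** Now suppose $k\ge R^2\Lambda^5/(2c_1)$, so that $\Phi\le2k^2/R^3$. Set
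$$d=\lceil13\Lambda\rceil,\qquad r=Rd+1\le15R\Lambda .$$
For small $c_1$, Proposition 4.1 applies with this $r$. Let $\Omega$ be the set it provides.

Lags $L<k$ have $\lambda_k(\mathbf Z_{\mathbf f})=0$. For $L\ge k$, there are $r$ frequencies with aliases $x_0+z_\omega$, where $|z_\omega|\le\rho:=C_1r^3\Lambda^3/k^2$. By (3), again for small $c_1$,
$$2\pi M\rho\le Cc_1\Lambda\le d/e^2 .$$

**Step III. The cluster is nearly dependent.** For $0\le j<M$, expand $\chi(jz_\omega)$ in its Taylor series through degree $d-1$. The remainder is at most
$$\frac{(2\pi M\rho)^d}{d!}\le\left(\frac{2\pi eM\rho}d\right)^d\le e^{-d}.$$
So each of the $r$ corresponding columns $\mathbf y_\omega$ is within $\sqrt{NM}\,e^{-d}$ of the space
$$\operatorname{span}\{\mathbf a_\omega:\omega\in\Omega\}\otimes\operatorname{span}\left\{\big(j^\nu\chi(jx_0)\big)_{j=0}^{M-1}:0\le\nu<d\right\}.$$
This space has dimension at most $Rd<r$. Hence some combination of these columns, with a unit coefficient vector, has norm at most $\sqrt{rNM}\,e^{-d}$. This bounds $\lambda_k(\mathbf Y)$.

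Using (1), $\|\mathbf V\|_{op}\le\sqrt{Lk}$ and $r\le k\le T$, we get
$$\lambda_k(\mathbf Z_{\mathbf f})\le\sqrt{rNLM}\,e^{-d}\le\sqrt{kNT}\;T^{-13}\le T^{-12}\sqrt{NT/k}.$$

For the last claim of the theorem, every lag $L\ge k$ has $\lfloor T/L\rfloor\le T/k$, and smaller lags have rank below $k$. $\square$

## B.4 Proof of Theorem 4.2

**Step I. The affinity is small.** The space $\mathbb L_1$ is spanned by the all-ones vector $\mathbf 1$. The set $\Omega\cup\{0\}$ is $4/L$-separated. So Lemma B.1 gives $\|\mathbf V^*\mathbf 1\|\le L/4$ and $\lambda_k(\mathbf V)^2\ge3L/4$. Therefore
$$\delta=\frac{\|\mathbf U_0^T\mathbf 1\|}{\sqrt L}\le\frac{L/4}{\sqrt{3L/4}\,\sqrt L}<\frac13 .$$

**Step II. One direction is hidden by the noise.** Write $\mathbf Z=\mathbf Z_{\mathbf f_0}$ and $\mathbf Z_{\mathbf X}=\mathbf Z+\mathbf E$. The blocks are disjoint, so $\mathbf E$ has independent $N(0,\sigma^2)$ entries.

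The columns of $\mathbf Z$ lie in the $k$-dimensional space $\mathbb L_0$. By Theorem 4.1 and $N\le T$, some unit vector $\mathbf u\in\mathbb L_0$ has $\|\mathbf u^T\mathbf Z\|=\lambda_k(\mathbf Z)\le T^{-11}$. Let $\mathbf Z'=(\mathbf I-\mathbf u\mathbf u^T)\mathbf Z$. By Pinsker's inequality, the laws of $\mathbf Z+\mathbf E$ and $\mathbf Z'+\mathbf E$ are within total variation distance
$$\frac{\|\mathbf Z-\mathbf Z'\|_F}{2\sigma}\le\frac1{2T}.$$

**Step III. The estimate misses that direction.** The columns of $\mathbf Z'$ lie in $\mathbb L'=\mathbb L_0\cap\mathbf u^\perp$. So the law of $\mathbf Z'+\mathbf E$ is invariant under orthogonal maps of $\mathbb R^L$ that fix $\mathbb L'$ pointwise. Under this law, $\mathbb E\|\hat{\mathbf U}_0^T\mathbf v\|^2$ is therefore the same for all unit vectors $\mathbf v\perp\mathbb L'$. Summing over an orthonormal basis of the complement of $\mathbb L'$ gives
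$$\mathbb E\|\hat{\mathbf U}_0^T\mathbf u\|^2\le\frac{\hat k}{L-k+1}\le\frac1{159}.$$
Apply Markov's inequality and return to the true law by Step II. With probability at least $1-4/159-1/(2T)\ge0.95$, we have $\|\hat{\mathbf U}_0^T\mathbf u\|^2\le1/4$. On this event $\epsilon^2\ge3/4$.

**Step IV. The change lowers the drift.** On the same event, (6) gives
$$\mu(\mathbf f_0)\ge\frac{9NL}{16k}>\frac{NL}{4k}\ge\mu(\mathbf f_1).$$
If $c<N(L-\hat k)\sigma^2+\mu(\mathbf f_0)$, the drift without a change is positive, so $ARL_0=O(h)$ by Lemma B.5. For every other $c$, the drift after the change is negative, so $ARL_1=\exp(\Omega(h))$. $\square$

## B.5 Proof of Theorem 4.3

In this proof we write $M=M_*$ and $\Delta=16/L_*$. Taking $C_2\ge25$ ensures $M\ge25$. Note that $NM\le L_*\le T$, and that $T/8\le LM\le T$ for every $L\in(L_*/4,L_*]$.

Deleting columns cannot increase $\lambda_k$. So to bound it from below we use only the first $M$ blocks of each series. Let $\operatorname{load}(L)$ be the largest number of frequencies whose aliases lie in one closed arc of length $2/M$.

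**Step I. Collisions of one pair.** Let $\|\theta\|_{\mathbb T}\ge\Delta$, $B\ge1$ and $0<\eta\le B\Delta$. We claim that a uniformly random prime $b\in(B,2B]$ satisfies
$$P(\|b\theta\|_{\mathbb T}\le\eta)\le C\log(2B)\left(\eta+\frac1B\right). \tag{9}$$

Consider the lattice $\{(n,n\theta-j):n,j\in\mathbb Z\}$, which has determinant one. Each prime counted in (9) is the first coordinate of a lattice point in the box $[-2B,2B]\times[-\eta,\eta]$.

Suppose the lattice points in the box are not collinear. Pick's theorem, applied to their convex hull, shows that there are at most $16B\eta+2$ of them. At most half have a positive first coordinate.

Suppose instead that they are collinear and that some prime is counted. They are then integer multiples of one lattice vector $(n_0,z)$ with $n_0\ge1$, and each counted prime $b$ is a multiple of $n_0$. If $n_0=1$, then $|z|\ge\Delta$ and $|bz|>B\Delta\ge\eta$, which is impossible. So $b=n_0$, and only one prime is counted.

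In both cases at most $8B\eta+1$ primes are counted. Lemma B.2 now gives (9).

**Step II. Many overloaded lags force many close pairs.** This step follows Knudsen [4, Lemma 1]. Fix an integer $b$, a real number $\ell$, and an integer $S$ with $1\le S\le\min(\ell/12,M/25)$. Call a prime $s\in(S,2S]$ *bad* if $\operatorname{load}(bs)\ge\ell$. Let $n_b\le S$ be the number of bad primes. Let $\Pi_b$ count the ordered pairs $\omega\ne\omega'$ with $\|b(\omega-\omega')\|_{\mathbb T}\le1/(MS)$. We claim that
$$n_b\le36\,S\,\Pi_b/\ell^2. \tag{10}$$

Partition $\mathbb T$ into $MS$ equal half-open cells. For a cell $A$, let $\nu(A)$ count the frequencies with $b\omega\in A$. Then $\sum_A(\nu(A)-1)_+^2\le\Pi_b$.

For each bad $s$, choose an arc of length $2/M$ that contains at least $\ell$ aliases. Its preimage under $x\mapsto sx$ consists of $s$ arcs of length $2/(Ms)$, with centers spaced $1/s$ apart. Each of them meets at most three cells. Let $E_s$ be the set of cells met. Then $|E_s|\le6S$, and
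$$\sum_{A\in E_s}(\nu(A)-1)_+\ge\ell-6S\ge\ell/2 .$$

Next, let $s\ne s'$ be bad. If an arc belonging to $s$ and an arc belonging to $s'$ meet a common cell, their centers are within $3/(MS)$. Suppose this happens for two different arcs belonging to $s$. Subtracting gives integers $j,j'$ with $s\nmid j$ and
$$\left\|\frac js-\frac{j'}{s'}\right\|_{\mathbb T}\le\frac6{MS}.$$
The left side is at least $1/(ss')\ge1/(4S^2)$, which contradicts $M\ge25S$. Hence $|E_s\cap E_{s'}|\le3$.

Let $\kappa(A)$ count the bad $s$ with $A\in E_s$. Then $\sum_A\kappa(A)^2\le6Sn_b+3n_b^2\le9Sn_b$. By Cauchy–Schwarz,
$$\left(\frac{n_b\ell}2\right)^2\le\Big(\sum_A\kappa(A)(\nu(A)-1)_+\Big)^2\le9Sn_b\,\Pi_b ,$$
which proves (10).

**Step III. Small spatial rank.** Suppose $R<1152\Lambda$. Apply (9) to every pair of frequencies, with $B=L_*/2$ and $\eta=2/M$. Since $L_*\ge M$,
$$P(\operatorname{load}(L)\ge2)\le Ck^2\Lambda/M .$$
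By (4), $M\ge C_2\Lambda^2k^2/1152^3$. So this probability is at most $0.02$ for large $C_2$.

When the load is one, the aliases are $2/M$-separated. Lemma B.1 gives $\lambda_k(\mathbf W)^2\ge M/2$, and (1) gives
$$\lambda_k(\mathbf Y)^2\ge NM/2. \tag{11}$$

**Step IV. Large spatial rank.** Suppose $R\ge1152\Lambda$, and take $\ell,S,B$ from (2). Then $\ell\ge12$ and $S\ge1$. Since $L_*\ge NM\ge S^2M$, we have $B\ge SM/4\ge1$. Also $B\Delta=4/S\ge1/(MS)$.

Thus (9) gives $\mathbb E\,\Pi_b\le Ck^2\Lambda/(MS)$. Combining this with (10) and Lemma B.2,
$$P(\operatorname{load}(bs)\ge\ell)\le\frac{C\Lambda^2k^2}{\ell^2MS}\le\frac{C\Lambda^4k^2}{R^2M}\max\left\{\frac\Lambda R,\frac1M,\frac1{\sqrt N}\right\}.$$
By (4), this is at most $0.02$ for large $C_2$.

Fix a lag with load below $\ell$. Divide $\mathbb T$ into $M$ equal half-open arcs, and color them with three colors so that neighbors differ. Number the aliases within each arc. Grouping by color and number splits them into at most $3\ell$ classes, each of which is $1/M$-separated. Lemma B.1, applied to each class, gives $\|\mathbf W\|_{op}^2\le6\ell M$.

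Let $\boldsymbol\Xi_r=\operatorname{diag}((\boldsymbol\xi_\omega)_r)_{\omega\in\Omega}$. Definition 2.2 gives
$$\mathbf Y^*\mathbf Y=\frac NR\sum_{r=1}^R\boldsymbol\Xi_r^*\mathbf W^*\mathbf W\boldsymbol\Xi_r .$$
The summands are independent and have norm at most $6\ell M$. Phases at distinct frequencies are uncorrelated. This includes the pairs $\pm\omega$, because a uniform phase $\xi$ has $\mathbb E\xi^2=0$. So each summand has mean $M\mathbf I$. By Lemma B.3, inequality (11) holds except with probability
$$k\exp(-R/(48\ell))=kT^{-2}\le0.01 .$$

**Step V. Spectrum and subspace error.** Since $L\Delta\ge4$, Lemma B.1 gives $\lambda_k(\mathbf V)^2\ge3L/4$. By (1) and (11),
$$\lambda_k(\mathbf Z_{\mathbf f_0})^2\ge\frac1k\cdot\frac{3L}4\cdot\frac{NM}2\ge\frac{3NT}{64k}>\frac{NT}{25k}.$$

The full noise matrix $\mathbf E$ has at most $L_*$ rows and $4L_*$ columns. By Lemma B.4 with $x=3\le(NT)^{1/4}$, we have $\|\mathbf E\|_{op}\le4\sigma(NT)^{1/4}$ except with probability $0.012$. The matrix $\mathbf Z_{\mathbf f_0}$ has rank $k$ and column space $\mathbb L_0$, so
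$$\epsilon\,\lambda_k(\mathbf Z_{\mathbf f_0})\le\|\hat{\mathbf U}_\perp^T\mathbf Z_{\mathbf f_0}\|_{op}\le\lambda_{k+1}(\mathbf Z_{\mathbf X})+\|\mathbf E\|_{op}\le2\|\mathbf E\|_{op}.$$
This proves (5). The failure probabilities sum to less than $0.05$.

**Step VI. The trade-off.** By (6), $\mu(\mathbf f_0)\le5NLq^2/4$. Since $\hat k=k$, the projections onto the true and estimated subspaces differ by $\epsilon$ in operator norm. Hence $\|\hat{\mathbf U}_0^T\mathbf U_1\|_{op}\le\delta+q$, as in [1, equation (38)].

The lagged matrices of $\mathbf f_1$ have average squared Frobenius norm $NLP$, and their columns lie in $\mathbb L_1$. Therefore
$$\mu(\mathbf f_1)\ge NLP\,\big(1-(\delta+q)^2\big).$$
Choose $x$ strictly between $5q^2/4$ and $P(1-(\delta+q)^2)$, and set $c=N(L-k)\sigma^2+NLx$. The drift is then negative without a change and positive after it. Lemma B.5 gives $ARL_0=\exp(\Omega(h))$ and $ARL_1=O(h)$. $\square$
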